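\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Condition}[Theorem]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\textbf{A critical dissipativity ratio for the boundedness and intermittent stabilization of highly nonlinear hybrid stochastic equations with bounded measurable delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hybrid stochastic differential delay equations with locally Lipschitz coefficients of polynomial growth that satisfy
$x^Tf+\frac{q-1}{2}|g|^2\le K'(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p$, where $p>2$, $q\ge2$ and $y$ is the delayed state. The usual criteria require $\alpha_1/\alpha_2$ to exceed a number that depends on the delay and is infinite for sample-and-hold delays. We prove that some finite ratio guarantees global existence and mean square boundedness for every bounded measurable deterministic delay if and only if $q>p$. The critical ratio is then strictly larger than its deterministic value $1$. It has order $1/(q-p)$ as $q\downarrow p$, and it is $1+O(q^{-2})$ as $q\to\infty$. If $q$ also exceeds the growth exponents of $f$ and $|g|^2$, and the ratio exceeds an explicit constant, then periodically intermittent feedback with sufficiently long control intervals and sufficiently frequent observations gives exponential stability uniformly in the delay. The lower bounds come from scalar equations with time-dependent coefficients, in which an arbitrarily small variation of a constant delay destroys boundedness.
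\end{abstract}

\noindent\textbf{MSC 2010:} 60H10, 34K50, 93E15.

\noindent\textbf{Key words:} hybrid stochastic differential delay equations; highly nonlinear; measurable delay; Halanay inequality; intermittent feedback control; discrete-time observations.

\section{Introduction}

Hybrid stochastic differential delay equations (SDDEs) model systems that are subject to noise, memory and sudden changes of regime. When the memory comes from sampling or from a communication network, the delay $h(t)$ is discontinuous, and often only an upper bound for it is known. A stabilization criterion for such a system should use nothing but that bound.

Feedback based on discrete-time observations was introduced for hybrid stochastic equations in \cite{M13}, and was applied to highly nonlinear SDDEs in \cite{MFFM}. The highly nonlinear theory rests on Khasminskii-type conditions \cite{MR}, typically
\begin{equation}\label{khas}
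x^Tf(x,y,i,t)+\frac{q-1}{2}|g(x,y,i,t)|^2\le K'(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p .
\end{equation}
The delayed term is absorbed by integrating in time and changing variables. Dong and Mao \cite{DM} showed that this is possible for a nondifferentiable delay, provided that the image of Lebesgue measure under $t\mapsto t-h(t)$ has a density bounded by a constant $h^*$; see also \cite{HMM,LDM}.

Intermittent control of hybrid systems with delayed observations was studied in \cite{MJHM}. Lan, Meng and Wang \cite{LMW}, whose work is the starting point of this paper, combined intermittent control with discrete observations of both state and mode for highly nonlinear SDDEs. Their boundedness and stabilization theorems assume
\begin{equation}\label{old}
\alpha_1>\frac{q-2+ph^*}{p+q-2}\,\alpha_2 .
\end{equation}
They point out \cite[Remark 3.2]{LMW} that the sampled state in the controller is not covered by the argument of \cite{DM}, and they treat it separately, using the linear growth of the controller. Indeed, a sample-and-hold delay has $h^*=\infty$. So the kind of delay that the controller creates is not allowed in the system itself.

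Without noise this difficulty does not arise, since the argument of Razumikhin and Halanay \cite{H} gives boundedness for every delay when $\alpha_1>\alpha_2$. There are stochastic versions of that argument \cite{M96,BB,XM,XMY,SWZLM}. However, a Halanay inequality for $\E V(x(t))$ requires the delayed terms in the drift of $V$ to be bounded by a multiple of $V(y)$. Under (\ref{khas}), the choice $V=|x|^q$ produces $|y|^{p+q-2}$. To our knowledge, it has not been known whether $h^*$ can be removed from (\ref{old}). We answer this question with three results.

First, if $q>p$, the factor in (\ref{old}) can be replaced by an explicit constant that does not depend on the delay, at the price of controlling only moments below a chosen order $\nu\in(p,q)$ (Theorem \ref{bounded}). The tool is a comparison principle in a weak-type norm, in which a superlinear delayed term costs no additional moments.

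Second, if $\nu$ also exceeds the growth exponents of $f$ and $|g|^2$, we obtain a stabilization criterion for the control scheme of \cite{LMW} (Theorem \ref{stable}). The control width and the decay rate are explicit. They and the sufficiently small observation interval are the same for all measurable delays with a given bound.

Third, the restrictions on $q$ and on the ratio are real (Theorem \ref{sharp}). If $q\le p$, no ratio $\alpha_1/\alpha_2$ is sufficient. If $q>p$, the condition $\alpha_1>\alpha_2$ is still insufficient, and our constant has the correct order as $q\downarrow p$. The counterexamples are scalar and, as the model permits, have time-dependent coefficients.

Section 2 sets up the model. Section 3 contains the comparison principle and the moment bounds. The stabilization theorem and the counterexamples are proved in Section 4. Section 5 revisits the example of \cite{LMW}, and Section 6 lists what remains open.

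\section{Model description and Assumptions}

We write $|\cdot|$ for the Euclidean or trace norm, $\|\xi\|$ for the supremum norm on $C([-\tau,0];\R^n)$, and $a\wedge b$, $a\vee b$ for the minimum and maximum. Let $B$ be an $m$-dimensional Brownian motion. Let $r$ be an independent right-continuous Markov chain on $S=\{1,\dots,N\}$ with generator $\Gamma=(\gamma_{ij})$. The filtration is the usual augmentation of the one they generate. The letter $C$ denotes constants that may change from line to line.

Fix $\tau>0$. A \emph{delay} is any deterministic Borel function $h:\R_+\to[0,\tau]$; it may vanish. Put $x_h(t)=x(t-h(t))$ and consider
\begin{equation}\label{sde}
dx(t)=f(x(t),x_h(t),r(t),t)\,dt+g(x(t),x_h(t),r(t),t)\,dB(t)
\end{equation}
with Borel coefficients and initial value $\xi\in C([-\tau,0];\R^n)$. As in \cite{LMW}, the controlled system is
\begin{equation}\label{csde}
\begin{aligned}
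dx(t)&=\big[f(x(t),x_h(t),r(t),t)+u(x(v(t)),r(v(t)),t)I(t)\big]dt\\
&\quad+g(x(t),x_h(t),r(t),t)\,dB(t),
\end{aligned}
\end{equation}
where $v(t)=\lfloor t/\delta\rfloor\delta$, $I(t)=\sum_{k\ge0}\one_{[kT,kT+\theta)}(t)$ and $0\le\theta\le T$.

\begin{Assumption}\label{lip}
The functions $f$ and $g$ are locally Lipschitz in $(x,y)$, uniformly in $(i,t)$.
\end{Assumption}

\begin{Assumption}\label{poly}
There are $K>0$ and $q_1,\dots,q_4\ge1$ such that
\[
|f|\le K(|x|+|y|+|x|^{q_1}+|y|^{q_2}),\qquad |g|\le K(|x|+|y|+|x|^{q_3}+|y|^{q_4}).
\]
We put $q_*=q_1\vee q_2\vee2q_3\vee2q_4$.
\end{Assumption}

\begin{Assumption}\label{diss}
Inequality (\ref{khas}) holds for all $(x,y,i,t)$, with $p>2$, $q\ge2$, $\alpha_1>0$ and $K',\alpha_2\ge0$.
\end{Assumption}

\begin{Assumption}\label{ctrl}
The function $u$ is Borel, $u(0,i,t)=0$, and $|u(x,i,t)-u(\bar x,i,t)|\le L|x-\bar x|$ for some $L>0$.
\end{Assumption}

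Under these assumptions (\ref{csde}) has a unique maximal local solution \cite{MY}. The restrictions on the exponents in \cite{LMW} imply $q>p\vee q_*$.

Throughout, $Q=p+q-2$. For $p<\nu<q$ define
\begin{equation}\label{kappa}
\kappa=\kappa(p,q,\nu)=\frac{Q(q-p)}{q(q-2)}\left(\frac{q(q-2)(Q-\nu)(\nu-2)}{Q(Q-2)(q-\nu)(\nu-p)}\right)^{p/\nu}.
\end{equation}
For fixed $p$ and $\nu=(p+q)/2$, direct expansion gives
\begin{equation}\label{asym}
\kappa\sim\frac{2(p-2)}{q-p}\quad(q\downarrow p),\qquad \kappa=1+O(q^{-2})\quad(q\to\infty).
\end{equation}
For the second relation, note that the first factor in (\ref{kappa}) equals $1-\frac{p(p-2)}{q(q-2)}$, while the bracket is $1+O(1/q)$ and its exponent is $O(1/q)$.

\section{Moment finiteness and boundedness}

\begin{Theorem}\label{bounded}
Let Assumptions \ref{lip}--\ref{ctrl} hold, let $p<\nu<q$, and suppose that $\alpha_1>\kappa(p,q,\nu)\alpha_2$. Then, for every delay and every $\delta>0$, the solution of (\ref{csde}) is global and
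\[
\sup_{t\ge0}\E|x(t)|^{\bar q}\le C(1+\|\xi\|^{\bar q}),\qquad 0<\bar q<\nu .
\]
The constant $C$ does not depend on $h,\tau,\delta,\theta,T$ or $\xi$. Taking $u=0$ gives the same conclusion for (\ref{sde}).
\end{Theorem}

\begin{Remark}\rm
The factor in (\ref{old}) equals $1+p(h^*-1)/Q$. By (\ref{asym}), our factor is smaller for large $q$ whenever $h^*>1$, even if $h^*$ is finite. On the other hand, (\ref{old}) controls the $q$-th moment itself.

Suppose that the noise has lower order, $2(q_3\vee q_4)<p$, and that $x^Tf$ is bounded by the right side of (\ref{khas}) with $\alpha_1>\alpha_2$. By Young's inequality, (\ref{khas}) then holds for every $q$, after enlarging $K'$ and changing $\alpha_1,\alpha_2$ arbitrarily little. In this case all moments are bounded for every delay.
\end{Remark}

The proof needs a norm and two lemmas. Fix $2<p<\nu<q$ and set
\[
w(z)=(z\wedge1)^{q-2},\qquad \Phi(z)=\int_0^zs\,w(s)\,ds,\qquad \langle\chi\rangle=\int_0^\infty\chi'(z)z^{-\nu}dz .
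\]
The function $\Phi$ is convex in $z^2$ and concave in $z^q$, and $\langle\Phi\rangle<\infty$. For a random variable $X$ define
\begin{equation}\label{norm}
[X]^\nu=\frac1{\langle\Phi\rangle}\sup_{a>0}a^\nu\,\E\Phi(|X|/a).
\end{equation}
This functional is homogeneous and monotone in $|X|$, and its unit ball is convex, so it is a norm. It is a version of the weak $L^\nu$ norm. The use of two different powers below and above a variable level $a$ is borrowed from Marcinkiewicz interpolation \cite{BS}.

We have $\Phi(z)\le z^\nu$ and $P(|X|>a)\le q\langle\Phi\rangle[X]^\nu a^{-\nu}$. Hence, for $0<\bar q<\nu$,
\begin{equation}\label{mom}
[X]^\nu\le C\E|X|^\nu,\qquad \E|X|^{\bar q}\le C[X]^{\bar q},\qquad \E\big(|X|^{\bar q}\one_{\{|X|>1\}}\big)\le C[X]^\nu .
\end{equation}
Also $[X]^\nu\le\sum_i[X\one_{A_i}]^\nu$ for every finite partition $(A_i)$.

The first lemma says that, at a level $a$ which nearly attains the supremum in (\ref{norm}), the dissipation controls any input of comparable norm.

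\begin{Lemma}\label{static}
Let $X,Y\ge0$ be bounded random variables, let $a,\beta>0$, and suppose that $[X]\le\beta$. Put
\[
W=\frac{a^{\nu-2}w(X/a)}{\langle\Phi\rangle},\qquad \Delta=\beta^\nu-\frac{a^\nu\E\Phi(X/a)}{\langle\Phi\rangle}\ge0,\qquad \zeta=\frac{Q-2}{q-2}.
\]
Then, for every $\eta>0$,
\begin{align}
\E WY^2&\le([Y]/\beta)^2\,(\E WX^2+2\Delta),\label{s1}\\
|\E WX^2-\nu\beta^\nu|&\le\eta\beta^\nu+C_\eta\Delta,\label{s2}\\
\E WY^p&\le\kappa\,([Y]/\beta)^p\,(\E WX^p+p\zeta a^{p-2}\Delta),\label{s3}
\end{align}
where $C_\eta$ depends only on $\eta$ and $\nu$.
\end{Lemma}

\noindent\textbf{Proof.} Dividing $X,Y,\beta$ by $a$, we may assume $a=1$. We may also assume $[Y]>0$. Convexity in $z^2$ gives $w(z)(y^2-z^2)\le2\Phi(y)-2\Phi(z)$, and so
\[
\E W(Y^2-X^2)\le2([Y]^\nu-\beta^\nu+\Delta).
\]
Replacing $Y$ by $\beta Y/[Y]$ proves (\ref{s1}). Replacing $Y$ by $cX$ gives
\[
(c^2-1)\E WX^2\le2(c^\nu-1)\beta^\nu+2\Delta .
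\]
Since $2(c^\nu-1)/(c^2-1)\to\nu$ as $c\to1$, one value of $c$ on each side of $1$ yields (\ref{s2}).

For (\ref{s3}), call $\chi$ \emph{admissible} if $\chi(0)=0$ and $\chi'(z)=z\,\omega(z^{q-2})$, where $\omega$ is continuous, concave and nondecreasing, $\omega(0)=0$, and $\omega(s)/s\to0$ as $s\to\infty$. Then $\omega(s)=\int(s\wedge b)\,(-\omega'')(db)$, so $\chi$ is a positive mixture of the functions $\Phi(\cdot/c)$, $c>0$. Since $\langle\Phi(\cdot/c)\rangle=c^{-\nu}\langle\Phi\rangle$, Tonelli's theorem gives
\begin{equation}\label{cone}
\E\chi(Z)\le\langle\chi\rangle[Z]^\nu\qquad\text{for admissible $\chi$ and $Z\ge0$.}
\end{equation}

Let $\Psi(z)=\int_0^zps^{p-1}w(s)\,ds$. It is convex in $z^p$, so
\begin{equation}\label{conv}
w(z)(y^p-z^p)\le\Psi(y)-\Psi(z).
\end{equation}
We bound $\Psi$ from above and from below.

Define $z_0$ by $z_0^p=q(q-2)/(Q(q-p))>1$, and put
\[
\Psi_+(z)=\int_0^zp\,\big(z_0^{p-q}s^{q-1}\wedge s^{p-1}\big)\,ds .
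\]
We have $\Psi(z)=pz^Q/Q$ on $[0,1]$ and $\Psi(z)=z^p-(q-2)/Q$ on $[1,\infty)$. Therefore $\Psi(z)/z^q$ increases on $(0,z_0]$ to the value $(p/q)z_0^{p-q}$. It follows that $\Psi\le\Psi_+$, with equality on $[z_0,\infty)$. The function $\Psi_+$ is admissible because $p<q$, and
\[
\langle\Psi_+\rangle=\frac{p\,z_0^{p-\nu}(q-p)}{(q-\nu)(\nu-p)} .
\]

Next put $\Psi_-(z)=\int_0^zps(s\wedge1)^{Q-2}ds$. Then $\Psi_-\le\Psi$ and
\[
\langle\Psi_-\rangle=\frac{p(Q-2)}{(Q-\nu)(\nu-2)} .
\]
The function $p\zeta\Phi-\Psi_-$ is admissible, with $\omega(s)=p\zeta(s\wedge1)-p(s\wedge1)^\zeta$. Applying (\ref{cone}) to it gives
\[
\E\Psi_-(X)\ge\langle\Psi_-\rangle\beta^\nu-p\zeta\langle\Phi\rangle\Delta .
\]
Combining this with (\ref{conv}) and with (\ref{cone}) for $\Psi_+$, we obtain
\[
\E W(Y^p-X^p)\le\frac{\langle\Psi_+\rangle[Y]^\nu-\langle\Psi_-\rangle\beta^\nu}{\langle\Phi\rangle}+p\zeta\Delta .
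\]
Definition (\ref{kappa}) says that $\kappa=(\langle\Psi_+\rangle/\langle\Psi_-\rangle)^{p/\nu}$. If we replace $Y$ by $\kappa^{-1/p}\beta Y/[Y]$, the fraction vanishes, and (\ref{s3}) follows. \done

Write (\ref{csde}) as $dx=F\,dt+G\,dB$, and put $\mathcal L(t)=x^TF+\frac{q-1}2|G|^2$. For $R>\|\xi\|$ let
\[
\sigma=\sigma_R=\inf\{t\ge0:|x(t)|\ge R\},\qquad X(t)=|x(t)|\one_{\{t<\sigma\}},\quad t\ge-\tau .
\]
Killing the process at $\sigma$ before a Halanay argument is a device also used in \cite{SWZLM}.

\begin{Lemma}[Comparison principle]\label{comp}
Suppose that, on $\{t<\sigma,\ r(t)=i\}$,
\begin{equation}\label{input}
\mathcal L(t)\le k_i(t)X(t)^2-b_iX(t)^p+\sum_{j=1}^J\big(l_{ij}Y_j(t)^2+b_{ij}Y_j(t)^p\big).
\end{equation}
Here the $k_i$ are bounded Borel functions, $b_i,l_{ij},b_{ij}\ge0$, and the $Y_j$ are bounded nonnegative measurable processes. Let $\pi$ be a positive row vector, and let $\beta:\R_+\to(0,\infty)$ be locally Lipschitz. Put
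\[
\beta_i=\pi_i^{1/\nu}\beta,\qquad y_{ij}(t)=[Y_j(t)\one_{\{r(t)=i\}}]/\beta_i(t),
\]
and let $\mathcal P(t)$ be the statement
\[
[X(s)\one_{\{r(s)=i\}}]\le\beta_i(s)\qquad\text{for all }s\in[0,t],\ i\in S .
\]
Assume that $\mathcal P(0)$ holds with strict inequalities. Assume also that there is $\varepsilon>0$ such that, for all $i$ and almost every $t$ for which $\mathcal P(t)$ holds,
\begin{equation}\label{super}
k_i(t)+\sum_jl_{ij}y_{ij}(t)^2+\frac{(\pi\Gamma)_i}{\nu\pi_i}+\varepsilon\le\frac{\beta'(t)}{\beta(t)},\qquad
\kappa\sum_jb_{ij}y_{ij}(t)^p\le b_i .
\end{equation}
Then $\mathcal P(t)$ holds for all $t$.

If the coefficients in (\ref{input}) do not depend on $i$, the same is true in \emph{unsplit form}: the indicators of $\{r=i\}$ and the term containing $\Gamma$ are omitted, and $\pi_i=1$.
\end{Lemma}

\noindent\textbf{Proof.} The convex function $\varphi(z)=\Phi(\sqrt z)$ has a locally absolutely continuous derivative, and $2z\varphi''\le(q-2)\varphi'$ almost everywhere. By the It\^o--Tanaka formula applied to $\varphi(|x|^2/a^2)$, the drift of $\Phi(|x|/a)$ is at most $a^{-2}w(|x|/a)\mathcal L$. Put
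\[
H_i(t,a)=\frac{a^\nu}{\langle\Phi\rangle}\E\big(\Phi(X(t)/a)\one_{\{r(t)=i\}}\big),\qquad \Delta_i(t,a)=\beta_i(t)^\nu-H_i(t,a).
\]
Let $W_i$ be the weight of Lemma \ref{static} for the variable $X(t)\one_{\{r(t)=i\}}$. It vanishes outside $\{t<\sigma,\ r(t)=i\}$. Killing produces only a downward jump. Hence, for $t_1<t_2$,
\begin{equation}\label{ito}
H_i(t_2,a)-H_i(t_1,a)\le\int_{t_1}^{t_2}\Big(\E(W_i\mathcal L(t))+\sum_{j\in S}\gamma_{ji}H_j(t,a)\Big)dt .
\end{equation}

Suppose that $t_0=\sup\{t:\mathcal P(t)\text{ holds}\}$ is finite. Since $X\le R$, we have $H_i\le C(a^{\nu-2}R^2\wedge a^{\nu-q}R^q)$. So there is a compact interval $\mathcal K\subset(0,\infty)$ such that $\Delta_i(t,a)>0$ for all $i$, all $t\le t_0+1$ and all $a\notin\mathcal K$.

Let $a\in\mathcal K$. For almost every $t<t_0$, insert (\ref{input}) into (\ref{ito}) and use Lemma \ref{static} with $\beta_i(t)$ in place of $\beta$. The functions $y_{ij}$ are bounded on $[0,t_0]$. By (\ref{s3}) and the second inequality in (\ref{super}), the terms of order $p$ contribute at most $b_ip\zeta a^{p-2}\Delta_i$. By (\ref{s1}) and (\ref{s2}) with $\eta$ small, the quadratic terms contribute at most
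\[
\nu\Big(k_i+\sum_jl_{ij}y_{ij}^2+\varepsilon\Big)\beta_i^\nu+C\Delta_i .
\]
The switching terms contribute at most $(\pi\Gamma)_i\beta^\nu+|\gamma_{ii}|\Delta_i$. By the first inequality in (\ref{super}), the integrand is therefore at most $(\beta_i^\nu)'+C\Delta_i$, with $C$ independent of $a\in\mathcal K$ and $t<t_0$.

Thus $\Delta_i(t,a)+C\int_0^t\Delta_i(s,a)\,ds$ is nondecreasing on $[0,t_0]$, and hence so is $e^{Ct}\Delta_i(t,a)$. The strict initial inequalities give $\inf_{a\in\mathcal K}\Delta_i(t_0,a)>0$. The integrand in (\ref{ito}) is bounded above for $a\in\mathcal K$ and $t\le t_0+1$. So $\Delta_i$ remains positive, uniformly on $\mathcal K$, for a short time after $t_0$. This contradicts the definition of $t_0$.

The unsplit form is proved in the same way, with the indicators removed. \done

\noindent\textbf{Proof of Theorem \ref{bounded}.} Put $Y_1=X(t-h(t))$, $Y_2=X(v(t))$ and $Y_3=1$. Choose $\varepsilon\in(0,1)$ with $\kappa(\alpha_2+3\varepsilon)\le\alpha_1-\varepsilon$. Since $p>2$, Young's inequality gives, for $t<\sigma$,
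\[
\mathcal L\le-X^2-(\alpha_1-\varepsilon)X^p+(\alpha_2+\varepsilon)Y_1^p+\varepsilon Y_2^p+C_\varepsilon Y_3^p .
\]
Take the constant function $\beta=M(1+\|\xi\|)$, where $M>[1]$ and $C_\varepsilon[1]^p\le\varepsilon M^p$; here $[1]$ is the norm of the constant $1$. If the unsplit statement $\mathcal P(t)$ holds, then $[Y_1(t)]\le\beta$ and $[Y_2(t)]\le\beta$, and so (\ref{super}) holds. Lemma \ref{comp} gives $[X(t)]\le\beta$ for all $t$ and $R$.

It\^o's formula for $|x|^2$ gives
\begin{equation}\label{exit}
R^2P(\sigma_R\le t)\le|\xi(0)|^2+C\int_0^t\E\big(X^2+Y_1^2+Y_2^2+Y_1^p\big)ds .
\end{equation}
By (\ref{mom}) and $p<\nu$, the right side is bounded uniformly in $R$. Hence $\sigma_R\to\infty$ almost surely. Monotone convergence gives $[x(t)]\le\beta$, and (\ref{mom}) completes the proof. \done

\section{Main results}

We first design the control, and then show that a restriction on $\alpha_1/\alpha_2$ of the above kind cannot be avoided. In the design the constants may depend on the mode.

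\begin{Condition}\label{c1}
There are $q>p>2$ and constants $k_i,k_i'\in\R$, $\alpha_{1i}>0$ and $l_i,\alpha_{2i}\ge0$ such that, for all $(x,y,i,t)$,
\begin{align*}
x^T[f+u(x,i,t)]+\tfrac{q-1}2|g|^2&\le k_i|x|^2+l_i|y|^2-\alpha_{1i}|x|^p+\alpha_{2i}|y|^p,\\
x^Tf+\tfrac{q-1}2|g|^2&\le k_i'|x|^2+l_i|y|^2-\alpha_{1i}|x|^p+\alpha_{2i}|y|^p .
\end{align*}
\end{Condition}

\begin{Condition}\label{c2}
There are $\nu\in(p\vee q_*,q)$, $\lambda>0$, $\mu\ge0$ and a positive probability vector $\pi$ such that, with
\[
c_i=\sup_{0\le s\le\tau}\Big(\frac{(\pi e^{s\Gamma})_i}{\pi_i}\Big)^{1/\nu},\qquad
d_i=\frac{(\pi\Gamma)_i}{\nu\pi_i}+l_ic_i^2e^{2\lambda\tau},
\]
we have for all $i\in S$
\begin{equation}\label{design}
k_i+d_i<-\lambda,\qquad k_i'+d_i<\mu,\qquad \kappa(p,q,\nu)\,\alpha_{2i}c_i^pe^{p\lambda\tau}<\alpha_{1i}.
\end{equation}
If the constants of Condition \ref{c1} do not depend on $i$, one may instead take $c_i=1$ and $d_i=l_ie^{2\lambda\tau}$.
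\end{Condition}

\begin{Remark}\rm
A positive $\pi$ with $k_i+(\pi\Gamma)_i/(\nu\pi_i)<0$ for all $i$ exists exactly when $-\nu\,\mathrm{diag}(k_1,\dots,k_N)-\Gamma$ is a nonsingular M-matrix. So, as in \cite{DM,LMW}, some modes may remain unstable. If $\pi$ is stationary, then $c_i=1$ and $\pi\Gamma=0$.
\end{Remark}

\begin{Theorem}\label{stable}
Let Assumptions \ref{lip}, \ref{poly} and \ref{ctrl} and Conditions \ref{c1} and \ref{c2} hold. There is $\delta^*>0$ such that, for every $\delta\le\delta^*$ and every delay, the solution of (\ref{csde}) is global and
\begin{equation}\label{decay}
\E|x(t)|^{\bar q}\le C\|\xi\|^{\bar q}\exp\Big(\bar q\int_0^t\big(\mu-(\lambda+\mu)I(s)\big)ds\Big),\qquad0<\bar q<\nu .
\end{equation}
Neither $\delta^*$ nor $C$ depends on $h,\theta,T$ or $\xi$. In particular, if $\theta/T>\mu/(\lambda+\mu)$ and $\lambda_0=(\lambda+\mu)\theta/T-\mu$, then
\[
\limsup_{t\to\infty}\frac1t\log\E|x(t)|^{\bar q}\le-\bar q\lambda_0,\qquad
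\limsup_{t\to\infty}\frac1t\log|x(t)|\le-\lambda_0\quad\text{a.s.}
\]
\end{Theorem}

\noindent\textbf{Proof.} We use the split form of Lemma \ref{comp}. For the alternative at the end of Condition \ref{c2}, the same proof works with the unsplit form. Assume $\xi\ne0$ and $\delta\le1$, and put
\[
\beta(t)=\frac{2[1]\,\|\xi\|}{\min_i\pi_i^{1/\nu}}\exp\int_0^t\big(\mu-(\lambda+\mu)I(s)\big)ds .
\]
Then $\mathcal P(0)$ holds strictly, and $\beta(s)\le e^{\lambda(t-s)}\beta(t)$ for $0\le s\le t$. Let $C_0=e^{\lambda(\tau+1)}$ and $C_1=C_0/\min_i\pi_i^{1/\nu}$. Choose $\varepsilon>0$ such that, for all $i$,
\begin{equation}\label{slack}
\begin{gathered}
k_i+d_i+3\varepsilon\le-\lambda,\qquad k_i'+d_i+3\varepsilon\le\mu,\\
\kappa\big(\alpha_{2i}c_i^pe^{p\lambda\tau}+\varepsilon C_1^p\big)\le\alpha_{1i}-\varepsilon .
\end{gathered}
\end{equation}
Define $M$ by $2^{p-1}LM^{2-p}=\varepsilon$.

\emph{Step 1: the inputs.} Write $v=v(t)$ and $z=x(t)-x(v)$. Put $Y_1=X(t-h(t))$, $Y_2=X(v)$ and
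\[
Y_3=(|z|\wedge M)\one_{\{t<\sigma\}}+2X(v)\one_{\{r(v)\ne r(t)\}} .
\]
We have $|z|\le(|z|\wedge M)+M^{2-p}|z|^{p-1}$. Hence, for $t<\sigma$,
\begin{align*}
|x(t)|\,\big|u(x(v),r(v),t)-u(x(t),r(t),t)\big|&\le LXY_3+LM^{2-p}(X+Y_2)^p\\
&\le\varepsilon X^2+\frac{L^2}{4\varepsilon}Y_3^2+\varepsilon(X^p+Y_2^p).
\end{align*}
On $\{t<\sigma,\ r(t)=i\}$ it follows that
\begin{equation}\label{Lbound}
\begin{aligned}
\mathcal L&\le\big(k_iI+k_i'(1-I)+\varepsilon\big)X^2+l_iY_1^2+\frac{L^2}{4\varepsilon}Y_3^2\\
&\quad-(\alpha_{1i}-\varepsilon)X^p+\alpha_{2i}Y_1^p+\varepsilon Y_2^p .
\end{aligned}
\end{equation}

\emph{Step 2: the delayed and sampled states.} Suppose that $\mathcal P(t)$ holds. Then
\begin{equation}\label{past}
[X(s)]\le C_0\beta(t)\qquad\text{for }(t-\tau-1)\vee(-\tau)\le s\le t .
\end{equation}
In particular $y_{i2}(t)\le C_1$. If $s=t-h(t)\ge0$, the Markov property gives
\[
\E\big(\Phi(X(s)/a)\one_{\{r(t)=i\}}\big)=\sum_j(e^{h(t)\Gamma})_{ji}\,\E\big(\Phi(X(s)/a)\one_{\{r(s)=j\}}\big),
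\]
and so $y_{i1}(t)\le c_ie^{\lambda\tau}$. If $s<0$, the same bound follows from $c_i\ge1$, $t\le\tau$ and the choice of $\beta(0)$.

\emph{Step 3: the sampling error.} Still assuming $\mathcal P(t)$, we claim that
\begin{equation}\label{err}
[Y_3(t)]\le C\delta^{1/\nu}\beta(t),
\end{equation}
with $C$ independent of $t,R,\delta,h,\theta,T$ and $\xi$. The Markov property gives
\[
[X(v)\one_{\{r(v)\ne r(t)\}}]^\nu\le\delta\max_i|\gamma_{ii}|\,[X(v)]^\nu ,
\]
which deals with the second term of $Y_3$.

For $s\in[v,t]$ put $V(s)=X(s)\vee X(s-h(s))\vee X(v)$. By (\ref{past}), $[V(s)]\le3C_0\beta(t)$. Before time $\sigma$ we have $|F|+|G|\le CV$ when $V\le1$, and $|F|+|G|^2\le CV^{q_*}$ when $V>1$. On $\{t<\sigma\}$ write $z=z_1+z_2+z_3+z_4$, where
\[
z_1=\int_v^t\one_{\{s<\sigma,\,V\le1\}}F\,ds,\qquad z_2=\int_v^t\one_{\{s<\sigma,\,V\le1\}}G\,dB,
\]
and $z_3,z_4$ are the corresponding integrals over $\{s<\sigma,\ V>1\}$.

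Jensen's inequality gives $[z_1]\le C\delta\beta(t)$. Since $\Phi(2s)\le2^q\Phi(s)$, the Burkholder--Davis--Gundy inequality for moderate functions \cite[Chapter IV, \S4]{RY} applies. It states that $\E\Phi(|Z_t|)\le C\E\Phi(\langle Z,Z\rangle_t^{1/2})$ for every continuous real local martingale $Z$ starting from $0$. Apply it to the coordinates of $z_2/a$, and then apply Jensen's inequality to the convex function $\Phi(\sqrt{\cdot}\,)$. This gives $[z_2]\le C\delta^{1/2}\beta(t)$. Finally, by (\ref{mom}) and $q_*<\nu$,
\begin{align*}
\big[|z_3|\wedge M\big]^\nu+\big[|z_4|\wedge M\big]^\nu&\le C\big(M^{\nu-1}\E|z_3|+M^{\nu-2}\E|z_4|^2\big)\\
&\le C\int_v^t\E\big(V^{q_*}\one_{\{V>1\}}\big)ds\le C\delta\beta(t)^\nu .
\end{align*}
The triangle inequality now gives (\ref{err}).

\emph{Step 4: conclusion.} By (\ref{err}), we can choose $\delta^*\le1$ such that $L^2y_{i3}(t)^2\le4\varepsilon^2$ whenever $\delta\le\delta^*$ and $\mathcal P(t)$ holds. Then (\ref{slack}), (\ref{Lbound}) and Step 2 imply (\ref{super}). Lemma \ref{comp} gives $[X(t)]\le\beta(t)$ for all $t$ and $R$. As in (\ref{exit}), the solution is global and $[x(t)]\le\beta(t)$. Together with (\ref{mom}), this proves (\ref{decay}).

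If $\lambda_0>0$, then (\ref{decay}) and Assumption \ref{poly} give, with $C$ now depending on $\xi$ and $T$,
\[
\E\sup_{k\le t\le k+1}|x(t)|\le\E|x(k)|+\int_k^{k+1}\E|F|\,ds+2\Big(\int_k^{k+1}\E|G|^2ds\Big)^{1/2}\le Ce^{-\lambda_0k}.
\]
The almost sure bound follows from the Borel--Cantelli lemma. \done

\begin{Corollary}\label{linear}
Let Assumptions \ref{lip}--\ref{diss} hold, let $p\vee q_*<\nu<q$, and suppose that $\alpha_1>\kappa(p,q,\nu)\alpha_2$. Choose $\lambda>0$ with $\kappa\alpha_2e^{p\lambda\tau}<\alpha_1$, and choose $\mu>K'(1+e^{2\lambda\tau})$. Then the conclusions of Theorem \ref{stable} hold for $u(x,i,t)=-(\lambda+\mu)x$.
\end{Corollary}

\noindent\textbf{Proof.} Take $k_i'=l_i=K'$, $k_i=K'-\lambda-\mu$, $\alpha_{1i}=\alpha_1$, $\alpha_{2i}=\alpha_2$ and $c_i=1$. \done

We now turn to the converse.

\begin{Theorem}\label{sharp}
Let $p>2$ and $q\ge2$. There is $\kappa_0(p,q)\in(1,\infty]$ such that
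\[
\kappa_0=\infty\quad\text{if }q\le p,\qquad \kappa_0\ge\frac{c(p)}{q-p}\quad\text{if }q>p,
\]
where $c(p)>0$ depends only on $p$, and such that the following holds. Let $\alpha_1=1$ and $1<\alpha_1/\alpha_2<\kappa_0$. In each of the two cases below there are a delay $h$, with $t-h(t)$ nondecreasing, and scalar coefficients $f(x,y,t)$, $g(x,t)$ that satisfy Assumptions \ref{lip}--\ref{diss} with $K'=0$ and $q_*=p$ and have the stated property.

(a) Let $0\le\theta<T$ be given. If $\xi(0)>0$, then every maximal solution of
\[
dx=\big(f+U(t)I(t)\big)dt+g\,dB
\]
explodes before time $T$ with positive probability. Here $U$ is any progressively measurable control with $|U(t)|\le\psi(\sup_{s\le t}|x(s)|)$ for some nondecreasing $\psi:\R_+\to\R_+$.

(b) Let $0<\varepsilon<\tau$ be given. Then $\tau-\varepsilon\le h\le\tau$, and there are $c>0$ and deterministic times $t_k\to\infty$ such that, if $\xi(0)>0$, the solution of (\ref{sde}) satisfies
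\[
P\big(x(t_k)\ge e^{ct_k}\text{ for all }k\big)>0 .
\]
\end{Theorem}

\begin{Remark}\rm
Both the noise and the variation of the delay are needed for this effect. Suppose that $K'=0$ and $\alpha_2<\alpha_1=1$. If $g=0$, then $|x(t)|\le\|\xi\|$ for every delay. If instead $h\equiv\tau$, Young's inequality bounds the drift of $|x|^q$ by $\frac{pq}{Q}(|x_h|^Q-|x|^Q)$, and so $\E|x(t)|^q\le\|\xi\|^q+\frac{pq}{Q}\tau\|\xi\|^Q$. In particular, the equation in (b) has a bounded $q$-th moment when its delay is replaced by the constant $\tau$.
\end{Remark}

The idea of the proof is that noise creates rare large values whose $p$-th moment is large. The delay then visits many independent values of this kind in quick succession. By the law of large numbers, the moment becomes an almost certain amplitude. We need some terminology and three lemmas.

Write $\alpha_2=\rho^p$. A \emph{stage} is one of the following two equations, run for a fixed time.
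\begin{itemize}
\item A \emph{read stage} has a constant input $y\ge0$ and a parameter $D\ge1$:
\[
\dot x=f_D(x,y):=-|x|^{p-2}x+\frac{|\rho y|^p}{|x|\vee(|\rho y|/D)},\qquad f_D(0,0)=0 .
\]
\item A \emph{noise stage} uses a Lipschitz function $g$ with compact support in $(0,\infty)$:
\[
dx=\Big(-|x|^{p-2}x-\frac{(q-1)g(x)^2}{2x}\Big)dt+g(x)\,dB .
\]
\end{itemize}
Both satisfy (\ref{khas}) with $K'=0$, $\alpha_1=1$ and $\alpha_2=\rho^p$. The function $f_D$ is homogeneous of degree $p-1>1$ and Lipschitz on the unit circle, so it is locally Lipschitz. It is nondecreasing in $y\ge0$. Stages preserve $[0,\infty)$ and do not explode. By scalar comparison and pathwise uniqueness, their terminal values are nondecreasing in the initial value and in the input.

In a read stage, $\rho y$ is an equilibrium, and $f_D(x,y)\ge(\rho y)^{p-2}(\rho y-x)$ for $0\le x\le\rho y$. Hence, if $x(0)\ge0$,
\begin{equation}\label{read}
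x(t)\ge\rho y\,\big(1-\exp(-(\rho y)^{p-2}t)\big),\qquad \dot x\ge-x^{p-1}.
\end{equation}

A \emph{cell} is a finite sequence of stages started from $0$, and its \emph{output} is its terminal value. The \emph{circuit} of depth $0$ has the constant output $1$, called the \emph{reference}. A circuit of depth $d+1$ consists of a top cell together with, for each read stage of that cell, a separate circuit of depth $d$ that supplies the input. Its output is that of the top cell. Different stages use independent Brownian increments.

\begin{Lemma}\label{spread}
Let $z_1,\dots,z_J\in(0,\Lambda)$. There is a noise stage which, for each $j$, leads from $z_j$ to a value above $\Lambda$ with probability greater than $\frac12(z_j/\Lambda)^q$.
\end{Lemma}

\noindent\textbf{Proof.} Let $g_0\ge0$ be Lipschitz and positive exactly on $(z_-,z_+)$, where $0<z_-<\min_jz_j$ and $z_+>\Lambda$. Consider
\[
dz=-\frac{(q-1)g_0(z)^2}{2z}\,dt+g_0(z)\,dB,\qquad z(0)=z_j .
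\]
Then $z^q$ is a bounded martingale. Its quadratic variation is finite, so $z(t)$ converges to $z_-$ or $z_+$. The limit is $z_+$ with probability $(z_j^q-z_-^q)/(z_+^q-z_-^q)$. For small $z_-$, for $z_+$ close to $\Lambda$ and for some large $t_*$, we therefore have $P(z(t_*)>\Lambda)>\frac12(z_j/\Lambda)^q$ for all $j$.

Take the noise stage with $g=Mg_0$ and duration $t_*/M^2$. After a change of time, it is the above equation with the additional drift $-M^{-2}z^{p-1}$. Its terminal value converges in law to $z(t_*)$ as $M\to\infty$, so a large $M$ suffices. \done

\begin{Lemma}\label{gain}
There is $c(p)>0$ such that a circuit with output $Z$ satisfying $\E(\rho Z)^p>1$ exists in each of the following cases:
\begin{itemize}
\item[(i)] $q\le p$ and $\rho\in(0,1)$;
\item[(ii)] $q>p$ and $1<\rho^{-p}<c(p)/(q-p)$;
\item[(iii)] $q\ge2$ is arbitrary and $\rho=\rho_0$, for a suitable $\rho_0(p,q)<1$.
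\end{itemize}
\end{Lemma}

\noindent\textbf{Proof.} \emph{Cases (i) and (ii).} Call $(\Lambda,\varpi)$ attainable if some circuit of positive depth has output at least $\Lambda$ with probability at least $\varpi$. By (\ref{read}), $(\rho/2,1)$ is attainable. Put
\[
b=2^{1\vee\frac1{p-2}},\qquad b_0=(2^{p-2}+p-2)^{-1/(p-2)}<1 .
\]
Let $(\Lambda,\varpi)$ be attainable, and take $J$ copies of the corresponding circuit. Append to the top cell of the $j$-th copy a noise stage from Lemma \ref{spread} with target $\Lambda_j=b^j\Lambda$. Passing to subevents, we obtain independent events $E_j$ with $P(E_j)=\frac12\varpi b^{-jq}$, such that the $j$-th output is at least $\Lambda_j$ on $E_j$. Note that $\sum_jP(E_j)\le\frac12$.

Let a new cell read these outputs in the order $j=1,\dots,J$, with $D=1$ and durations $\eta_j=(\rho\Lambda_j)^{2-p}$. On $E_j$, the state after the $j$-th stage is at least $\rho\Lambda_j/2$, by (\ref{read}). The remaining time is at most $\eta_j$, because $b^{p-2}\ge2$. Integrating $\dot x\ge-x^{p-1}$ shows that the state after the last stage is at least $b_0\rho\Lambda_j$ on $E_j$.

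The events $E_j\setminus\bigcup_{k\ne j}E_k$ are disjoint and have probabilities at least $\frac14\varpi b^{-jq}$. Append one noise stage with starting points $b_0\rho\Lambda_j$ and target $\Lambda'=b_0\rho\,b^{J+1}\Lambda$. Then $(\Lambda',\varpi')$ is attainable, where
\[
\varpi'=\sum_{j=1}^J\tfrac14\varpi b^{-jq}\cdot\tfrac12b^{(j-J-1)q}=\tfrac18\varpi Jb^{-(J+1)q}.
\]
Thus
\[
\frac{\varpi'\Lambda'^p}{\varpi\Lambda^p}=\tfrac18(b_0\rho)^pJ\,b^{-(J+1)(q-p)} .
\]
If this factor exceeds $1$, finitely many repetitions give the required circuit. In case (i), take $J$ large. In case (ii), put $c(p)=b_0^p/(8b^3)$ and $J=\lceil1/(q-p)\rceil$. The hypothesis forces $q-p<1$. Hence $(J+1)(q-p)\le3$, and the factor is at least $\rho^pc(p)/(q-p)>1$.

\emph{Case (iii).} Use $D=1$, and first let $\rho=1$. Put $\eta=2^{-q-1}/p$. Let $\Theta(y)$ be the terminal value of a read stage of duration $\eta$, with input $y$, started from $1$. If $y\le1$, then $x$ stays in $[y,1]$ and $\dot x=-(x^p-y^p)/x\ge-p(1-y)$. Together with (\ref{read}), this gives
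\[
0\le1-\Theta(y)\le2^{-q-1}(1-y)\quad(0\le y\le1),\qquad \Theta(y)\ge y/2\quad(y\ge y_0),
\]
where $y_0=2\vee\eta^{-1/(p-2)}$.

Let $Z_0$ be the terminal value of the noise stage of Lemma \ref{spread} with starting point $1$ and target $2^ky_0$. The $k$-fold iterate $\Theta^k(Z_0)$ is always at least $1-2^{-k(q+1)}$. It is at least $2$ with probability at least $\frac12(2^ky_0)^{-q}$. Hence, for a large $k$ which we now fix,
\[
\E\big(\Theta^k(Z_0)\big)^p\ge1-p\,2^{-k(q+1)}+\tfrac12(2^p-1)(2^ky_0)^{-q}>1 .
\]

It remains to approximate this variable by circuits. Let $\mathcal A_0$ be the reference, and let $\mathcal A_{j+1}$ read $\mathcal A_j$ for a time $t_*$. Let $\mathcal B_1$ read the reference for time $t_*$ and then run the noise stage. Let $\mathcal B_{j+1}$ read $\mathcal A_j$ for time $t_*$ and then read $\mathcal B_j$ for time $\eta$. As $t_*\to\infty$ and $\rho\uparrow1$, the state after each stage of duration $t_*$ tends to $1$, by (\ref{read}). The other stages have fixed durations. By continuous dependence, the output of $\mathcal B_{k+1}$ converges in law to $\Theta^k(Z_0)$. Fatou's lemma gives the claim for some finite $t_*$ and some $\rho_0<1$. \done

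\begin{Lemma}\label{average}
Suppose that a circuit of depth $d$ has output $Z$ with $\E(\rho Z)^p>1$. Then there are $A>1$ and $C>0$ such that, for every integer $k\ge1$, some circuit $\mathcal C_k$ of depth $d+1$ has output at least $A$ with probability at least $1-C/k$. The total duration of its stages is at most $Ck$. All the circuits $\mathcal C_k$ together use only finitely many coefficient functions.
\end{Lemma}

\noindent\textbf{Proof.} Choose $D\ge1$ and $1<A<A_1<A_2$ with $\E(\rho Z\wedge D)^p>A_2^p$. Put $\eta=(A_1-A)A_1^{1-p}$ and $c=(A_2^p-A_1^p)/A_1$, and fix an integer $J$ with $Jc\eta>A_1$. The top cell of $\mathcal C_k$ reads $Jk$ independent copies of $Z$, each for time $\eta/k$, with parameter $D$.

Let $y(t)$ be the current input and $\bar y(t)=\rho y(t)\wedge D$. As long as $0\le x\le A_1$, monotonicity in the input and $\bar y/D\le1$ give
\[
\dot x\ge\phi(t):=\frac{\bar y(t)^p-A_1^p}{A_1}\ge-A_1^{p-1}.
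\]
Divide the duration of the cell into $J$ blocks of length $\eta$. By Chebyshev's inequality, with probability at least $1-C/k$ the integral of $\phi$ over every block is at least $c\eta$. On this event $x$ must reach $A_1$. After the last time at which $x\ge A_1$, complete blocks contribute positively to $\int\phi$, and the one incomplete block contributes at least $-A_1^{p-1}\eta$. The output is therefore at least $A_1-A_1^{p-1}\eta=A$. \done

\noindent\textbf{Proof of Theorem \ref{sharp}.} Put $\kappa_0=\infty$ if $q\le p$, and $\kappa_0=\rho_0^{-p}\vee\frac{c(p)}{q-p}$ otherwise. Since (\ref{khas}) remains true when $\alpha_2$ is increased, it suffices to treat the cases of Lemma \ref{gain}. So Lemma \ref{average} applies.

\emph{Step 1: scaling.} To scale a circuit by $a\ge1$, replace the reference by $a$, multiply all durations by $a^{2-p}$, and replace each noise coefficient $g$ by $g_a=a^{p/2}g(\cdot/a)$. By homogeneity and Brownian scaling, the output is multiplied by $a$ in law. On the support of $g_a$, the variable $x$ is comparable to $a$. Hence, uniformly in $a$,
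\[
|g_a|\le C|x|^{p/2},\qquad |g_a'|\le C|x|^{p/2-1},\qquad |(g_a^2/x)'|\le C|x|^{p-2}\quad\text{a.e.}
\]
All scaled stages of the circuits $\mathcal C_k$ therefore satisfy Assumptions \ref{lip} and \ref{poly} with common constants and with $q_*=p$.

For $k\ge0$, let \emph{generation} $k$ be $\mathcal C_{n_k}$ scaled by $a_0A^k$, where $n_k=n_0(k+1)^2$. It \emph{succeeds} if its output is at least $a_0A^{k+1}$. Choose $n_0$ so that the failure probabilities have sum at most $\frac12$. The total duration of all stages of all generations is
\[
\ell\le C\sum_{k\ge0}n_k(a_0A^k)^{2-p},
\]
which can be made arbitrarily small by taking $a_0$ large.

\emph{Step 2: one equation.} Call the cells at the same depth of a generation a \emph{layer}. Number the layers $1,2,\dots$ from bottom to top, one generation after another. The top cell of each generation supplies the reference for the next. The reference of generation $0$ will be $x(s_0)$, for a time $s_0$ chosen below. Thus layer $j$ reads only from layer $j-1$, where layer $0$ means $x(s_0)$. Working downwards in each generation, order the cells of each layer in the order in which they are read.

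In case (a), fix $s_0\in(\theta,T)$, take $\ell<\tau\wedge(T-s_0)$, and run all cells consecutively from time $s_0$. In case (b), put $s_0=1$, take $\ell<\varepsilon/2$, and run the cells of layer $j$ consecutively from time $s_0+j(\tau-\varepsilon/2)$. This defines $f$ and $g$ during the stages. On $[0,s_0)$ put
\[
f=-|x|^{p-2}x-\tfrac{q-1}2x,\qquad g=x .
\]
At all other times put $f=-|x|^{p-2}x$ and $g=0$. Assumptions \ref{lip}--\ref{diss} hold as required.

The \emph{source time} of a read stage is the end time of the cell it reads, or $s_0$ for layer $1$. Source times are nondecreasing. During a read stage, the current time exceeds the source time by an amount in $[0,\tau]$ in case (a), and in $[\tau-\varepsilon,\tau]$ in case (b). Define $t-h(t)$ as the maximum of $t-\tau$ and the source times of all read stages that have begun by time $t$. This function is nondecreasing and equals the source time during each read stage, and $h$ has the required range.

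\emph{Step 3: growth.} Take a compact interval in $(0,\infty)$ that contains $\xi(0)$ and $a_0$ in its interior. Before time $s_0$, and until $x$ leaves this interval, $\log x$ is a Brownian motion plus a bounded drift. This is also true in the presence of $U$. By Girsanov's theorem, with positive probability $x$ stays in the interval up to time $s_0$ and $x(s_0)\ge a_0$.

The event that all generations succeed has probability at least $\frac12$. It is defined by the circuits, with cells started from $0$ and references $a_0A^k$, so it depends only on the increments of $B$ after $s_0$. The two events thus occur together with positive probability.

On their intersection, the actual solution enters every cell with a nonnegative value, and no control acts during the cells. By monotonicity and induction, $x(t_k)\ge a_0A^{k+1}$, where $t_k$ is the end of generation $k$. In case (a), $t_k\le s_0+\ell<T$, so the solution explodes. In case (b), $t_k\to\infty$ and $t_k\le C(k+1)$, because all generations have the same depth. \done

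Define the \emph{critical ratio} $\kappa^*(p,q)$ as the infimum of the numbers $c>0$ with the following property: whenever Assumptions \ref{lip}--\ref{diss} hold with $\alpha_1>c\,\alpha_2$, the solution of (\ref{sde}) is global and bounded in mean square, for every delay and every initial value. We set $\inf\emptyset=\infty$. Theorems \ref{bounded} and \ref{sharp}, together with (\ref{asym}), give the following.

\begin{Corollary}\label{critical}
Let $p>2$ and $q\ge2$. Then $\kappa^*(p,q)<\infty$ if and only if $q>p$. In that case $\kappa^*(p,q)>1$ and
\[
\frac{c(p)}{q-p}\le\kappa^*(p,q)\le\inf_{p<\nu<q}\kappa(p,q,\nu).
\]
In particular, for fixed $p$, the ratio $\kappa^*$ has exact order $1/(q-p)$ as $q\downarrow p$, and $\kappa^*=1+O(q^{-2})$ as $q\to\infty$.
\end{Corollary}

The same dichotomy holds for intermittent control. Consider the class with $K'=0$ and $q_*\le p$. If $q>p$ and $\alpha_1>\kappa\alpha_2$, then Corollary \ref{linear}, with $\mu$ small, shows that every width $\theta>0$ is sufficient for every member of the class and every delay. If $\alpha_1=1$ and $1<\alpha_1/\alpha_2<\kappa_0$, then Theorem \ref{sharp}(a) shows that no width $\theta<T$ is sufficient for the whole class.

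\section{An example}

We take the scalar system of \cite[Section 5]{LMW}. There $T=1$, $\tau=0.2$, $\gamma_{12}=2$, $\gamma_{21}=1$ and
\begin{align*}
f(x,y,1,t)&=0.5x-12x^3+0.2y+0.5y^3,& g(x,y,1,t)&=0.4y+0.5y^2,\\
f(x,y,2,t)&=0.8x-15x^3+0.4y+0.8y^3,& g(x,y,2,t)&=0.5y+0.6y^2 .
\end{align*}
The control is $u(x,1,t)=-8x$, $u(x,2,t)=-9x$. We allow $h$ to be any Borel function with values in $[0,0.2]$. For instance, $h(t)=t-0.2\lfloor5t\rfloor$ is allowed, although $h^*=\infty$ for this delay.

Here $p=q_*=4$, and we take $q=7$. We use the inequalities $xy\le\frac12(x^2+y^2)$, $xy^3\le\frac14x^4+\frac34y^4$ and $y^3\le\frac12(y^2+y^4)$. They give Condition \ref{c1} with
\[
\begin{array}{c|ccccc}
i&k_i&k_i'&l_i&\alpha_{1i}&\alpha_{2i}\\ \hline
1&-7.4&0.6&1.18&11.875&1.725\\
2&-8&1&1.85&14.8&2.58
\end{array}
\]
Take $\nu=6$, so that $\kappa=\frac{27}{35}(\frac{10}3)^{2/3}<1.722$. The vector $\pi=(\frac13,\frac23)$ is stationary, so $c_1=c_2=1$. Let $\lambda=1.5$ and $\mu=4.4$. Then $d_1<2.16$, $d_2<3.38$ and
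\[
1.725\,\kappa e^{1.2}<9.9,\qquad 2.58\,\kappa e^{1.2}<14.76 .
\]
Hence (\ref{design}) holds.

By Theorem \ref{stable}, for all sufficiently small $\delta$ and all $\theta>44/59\approx0.746$, the controlled system is exponentially stable, almost surely and in every moment of order below $6$, uniformly in the delay. For $\theta=0.9$ the mean square decay rate is at least $1.82$.

For one particular delay, \cite{LMW} reports the range $\theta>0.8089$ and the rate $1.0368$ at $\theta=0.9$. That result covers moments of order below $7$ and comes with the explicit value $\delta=10^{-5}$. We have not evaluated $\delta^*$ numerically.

\section{Concluding Remark}

Under the Khasminskii-type condition (\ref{khas}), a large enough ratio $\alpha_1/\alpha_2$ can replace all regularity assumptions on a bounded measurable delay exactly when $q>p$. The ratio needed is always strictly greater than in the deterministic theory. Under Conditions \ref{c1} and \ref{c2}, one intermittent sampled controller then serves all delays with a given bound. We have determined the critical ratio only within the bounds of Corollary \ref{critical}, and its exact value remains open. So does the question whether the lower bounds persist for coefficients that do not depend on time.

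\begin{thebibliography}{99}

\bibitem{BB} C. T. H. Baker and E. Buckwar, Exponential stability in $p$-th mean of solutions, and of convergent Euler-type solutions, of stochastic delay differential equations, J. Comput. Appl. Math. 184 (2005), 404--427.

\bibitem{BS} C. Bennett and R. Sharpley, Interpolation of Operators, Academic Press, 1988.

\bibitem{DM} H. Dong and X. Mao, Advances in stabilization of highly nonlinear hybrid delay systems, Automatica 136 (2022), 110086.

\bibitem{H} A. Halanay, Differential Equations: Stability, Oscillations, Time Lags, Academic Press, 1966.

\bibitem{HMM} J. Hu, W. Mao and X. Mao, Advances in nonlinear hybrid stochastic differential delay equations: existence, boundedness and stability, Automatica 147 (2023), 110682.

\bibitem{LMW} G. Lan, F. Meng and G. Wang, Stabilization of highly nonlinear hybrid stochastic differential delay equations by periodically intermittent feedback controls based on discrete time observations with asynchronous switching, arXiv:2603.18367 (2026).

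\bibitem{LDM} Y. Li, R. Dong and X. Mao, Discrete-time feedback control for highly nonlinear hybrid stochastic systems with non-differentiable delays, Systems Control Lett. (2023).

\bibitem{MJHM} W. Mao, Y. Jiang, L. Hu and X. Mao, Stabilization by intermittent control for hybrid stochastic differential delay equations, Discrete Contin. Dyn. Syst. Ser. B 27 (2022), 569--581.

\bibitem{M96} X. Mao, Razumikhin-type theorems on exponential stability of stochastic functional differential equations, Stochastic Process. Appl. 65 (1996), 233--250.

\bibitem{M13} X. Mao, Stabilization of continuous-time hybrid stochastic differential equations by discrete-time feedback control, Automatica 49 (2013), 3677--3681.

\bibitem{MR} X. Mao and M. J. Rassias, Khasminskii-type theorems for stochastic differential delay equations, Stoch. Anal. Appl. 23 (2005), 1045--1069.

\bibitem{MY} X. Mao and C. Yuan, Stochastic Differential Equations with Markovian Switching, Imperial College Press, 2006.

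\bibitem{MFFM} C. Mei, C. Fei, W. Fei and X. Mao, Stabilisation of highly non-linear continuous-time hybrid stochastic differential delay equations by discrete-time feedback control, IET Control Theory Appl. 14 (2020).

\bibitem{RY} D. Revuz and M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.

\bibitem{SWZLM} K. Sun, Y. Wang, S. Zhou, W. Lin and X. Mao, High-probability sampled-data stabilization of general nonlinear stochastic systems, arXiv:2609.27345 (2026).

\bibitem{XM} H. Xu and X. Mao, Advances in discrete-state-feedback stabilization of highly nonlinear hybrid systems by Razumikhin technique, IEEE Trans. Automat. Control 68 (2023).

\bibitem{XMY} H. Xu, X. Mao and G. Yin, Stability and stabilization using discrete-time feedback control for hybrid stochastic delay systems with general delay, SIAM J. Control Optim.

\end{thebibliography}

\end{document}
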